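# Logarithmic Approximations for Multi-class Inference with Label-Symmetric Concave Cardinality Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Concave cardinality potentials are the standard way to enforce label consistency over large regions. The approximation factors known for this class grow linearly with the order of the potentials or the number of labels. We study models with $n$ variables, $L$ labels and arbitrarily overlapping regions, where each potential treats all labels alike and is normalized to vanish on constant labelings.

For nonnegative unary terms, we give a randomized polynomial-time $O(\log n)$-approximation for MAP inference. It also allows monotone submodular label costs. Without such costs, and with unary terms normalized as probabilities, we compute a fully factorized distribution whose variational free energy is within a factor $O(\log nL)$ of $-\log Z$. For the class as a whole, improving either factor by more than a constant is NP-hard. For Pⁿ Potts potentials on connected superpixels of a planar pixel graph, the MAP factor becomes an absolute constant, for any number of layers and labels.

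## 1 Introduction

Higher-order potentials express the prior that the pixels of a superpixel tend to share a label (Kohli et al., 2009). Building on Djolonga & Krause (2014), Zhang (2015) places such priors in a multi-class log-supermodular model and performs MAP and marginal inference through the Lovász extension. The best-performing models in that work use several overlapping layers of superpixels. Its analysis compares the smoothed relaxation with the unsmoothed one, which leaves open how close an efficient algorithm can get to the true MAP energy and the true partition function.

Earlier guarantees fall into three groups. The first concerns pairwise Potts models, where move-making (Boykov et al., 2001) and linear programming (Kleinberg & Tardos, 2002) both achieve factor 2. Pansari et al. (2018) identify this linear program with a Lovász extension.

The second group concerns submodular cost allocation. A factor $O(\log n)$ is known when the cost of a class is monotone (Svitkina & Tardos, 2010), or is monotone plus a common submodular function invariant under complementation (Chekuri & Ene, 2011). This excludes the Pⁿ Potts potential, which charges the same whether a region has two labels or a thousand.

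The third group covers Pⁿ Potts, with factors linear in the order or in the number of labels (Gould et al., 2009; Chekuri & Ene, 2011; Dokania & Kumar, 2015). When both equal a constant $k$, beating $k-1$ is Unique-Games-hard (Mirzakhani & Vondrák, 2015). To our knowledge, no factor polylogarithmic in the number of variables was known, even for Pⁿ Potts.

Our approach uses the fact that the class of one fixed pixel splits a region at most once, however many labels the region contains. We keep a fractional copy of this class for every pixel. We then group the pixels into clusters and round a single copy in each cluster.

**Contributions.** For label-symmetric concave cardinality potentials, normalized as in Section 3, we obtain the following.

- An $O(\log n)$-approximation for MAP inference with nonnegative unary terms and monotone submodular label costs. The unary terms lose only a factor $1+\epsilon$, for any fixed $\epsilon$ (Theorem 1).
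- A constant-factor approximation for MAP inference with nonnegative unary terms and Pⁿ Potts potentials on connected subsets of a planar graph (Theorem 2).
- An $O(\log nL)$-approximation of $-\log Z$, with normalized unary terms and no label costs, attained by a fully factorized distribution (Theorem 3).
- Short reductions showing that these orders of magnitude are optimal, and that label symmetry cannot simply be dropped (Section 6).

Several ingredients are borrowed. Our additional variables are pairwise marginals, as in Sherali & Adams (1990). Clustering and then rounding from cluster centers is used for unique games by Trevisan (2005) and Gupta & Talwar (2006). We use the clustering of Miller et al. (2013; 2015) and the threshold rounding of Kleinberg & Tardos (2002).

## 2 Preliminaries: submodularity

A set function $G$ on a finite set $\mathcal I$ is submodular if $G(A)+G(B)\ge G(A\cup B)+G(A\cap B)$. It is monotone if $G(A)\le G(B)$ whenever $A\subseteq B$. When $G(\emptyset)=0$, its Lovász extension on $[0,1]^{\mathcal I}$ is

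$$\hat G(\boldsymbol w)=\int_0^1 G(\{i: w_i>\theta\})\,d\theta .$$

This extension is convex. Given value oracles, submodular functions can be minimized in polynomial time, and so can sums of Lovász extensions under linear constraints (Grötschel et al., 1988).

All logarithms are natural. Evaluating a logarithm or drawing a uniform or exponential random number counts as one step. Running times and approximation factors of randomized algorithms are in expectation.

## 3 Modeling with cardinality potentials

### 3.1 Approach

Let $\mathcal I=\{1,\dots,n\}$ be the variables, which we call pixels, and let $\mathcal L$ be a set of $L$ labels, with $n,L\ge2$. A labeling $\boldsymbol x$ has classes $A_l=\{i:x_i=l\}$. We consider energies $F=U+H+G$, where

$$U(\boldsymbol x)=\sum_i c_{i,x_i},\qquad H(\boldsymbol x)=\sum_{R\in\mathcal R}\Big(\sum_{l}g_R(|A_l\cap R|)-g_R(|R|)\Big),\qquad G(\boldsymbol x)=\sum_l G_l(A_l). \tag{3.1}$$

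The three terms satisfy the following assumptions.

- The unary costs lie in $[0,\infty]$, and every pixel has a label of finite cost.
- $\mathcal R$ is an explicit list of subsets of $\mathcal I$. Each $g_R$ is concave on $\{0,\dots,|R|\}$ with $g_R(0)=0$. It need not be monotone, but it is the same for all labels.
- Each $G_l$ is monotone submodular with $G_l(\emptyset)=0$, and is given by a value oracle.

Subtracting $g_R(|R|)$ makes the minimum of each potential zero. This leaves the distribution $P\propto e^{-F}$ unchanged and makes a multiplicative guarantee meaningful.

We reduce $H$ to two elementary potentials. For $e\subseteq\mathcal I$, let $\boldsymbol x(e)$ be the set of labels used on $e$, and define

$$\mathrm{cut}_e(\boldsymbol x)=\mathbf 1(|\boldsymbol x(e)|>1),\qquad \mathrm{div}_e(\boldsymbol x)=|\boldsymbol x(e)|-1 .$$

The proof of the following claim is delayed to Appendix A.1.

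**Claim 1.** *In polynomial time one can construct lists $\mathcal P,\mathcal D$ of subsets of $\mathcal I$ of size at least two, with weights $\gamma_e\ge 0$, such that*

$$\tilde H=\sum_{e\in\mathcal P}\gamma_e\,\mathrm{cut}_e+\sum_{e\in\mathcal D}\gamma_e\,\mathrm{div}_e$$

*satisfies $H\le\tilde H\le 12H$ on every labeling.*

### 3.2 Examples

**Potts and robust Pⁿ potentials.** Let $s$ be the number of pixels of $R$ outside its largest class. For an integer $j\le|R|/2$, the function $g_R(a)=\min(a,|R|-j)$ gives the robust Pⁿ potential $\min(s,j)$. The case $j=1$ is the Pⁿ Potts potential $\mathrm{cut}_R$, which for $|R|=2$ is the pairwise Potts potential.

**Power laws.** Zhang (2015) illustrates the model with $g_R(a)=\sqrt a$. The experiments there use $g_R(a)=\beta(|R|-a)^\alpha-\beta|R|^\alpha$ with $0<\alpha<1$. Both are covered.

**Diversity.** The function $g_R(a)=\min(a,1)$ gives $\mathrm{div}_R$. Group coverage functions in which each group involves a single label are covered by $G$.

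## 4 MAP inference

### 4.1 Formulation

The relaxation of Zhang (2015) minimizes the Lovász extension over probability vectors $\boldsymbol w_i\in\Delta_i$, one for each pixel. It is too weak for our purpose, as a variant of an example of Kleinberg & Tardos (2002) shows.

Take $L=n$, forbid label $i$ at pixel $i$, and use the single region $\mathcal I$ with $g(a)=\sqrt a$. No feasible labeling is constant, so the energy is at least $1+\sqrt{n-1}-\sqrt n\ge 1/2$. The point with $w_{i,l}=1/(n-1)$ for $l\ne i$ has relaxed energy $n/\sqrt{n-1}-\sqrt n\le1/\sqrt n$.

We therefore add variables $a^\rho_{i,l}$ for $\rho,i\in\mathcal I$ and $l\in\mathcal L$, which represent the event $x_\rho=x_i=l$. We call $\rho$ the *anchor*. We also add a length $y_e$ for each $e\in\mathcal P\cup\mathcal D$. The constraints are $\boldsymbol w_i\in\Delta_i$, $w_{i,l}=0$ whenever $c_{i,l}=\infty$, and

$$0\le a^\rho_{i,l}\le w_{i,l},\qquad a^i_{i,l}=w_{i,l},\qquad \sum_l\Big(\max_{i\in e}a^\rho_{i,l}-\min_{i\in e}a^\rho_{i,l}\Big)\le y_e. \tag{4.1}$$

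Let $m_e=\sum_l\max_{i\in e}w_{i,l}-1\ge0$, and let $\boldsymbol w^l=(w_{i,l})_{i\in\mathcal I}$. Given $\epsilon\in(0,1]$ and $\Lambda>0$, we minimize

$$(1+\epsilon)\sum_{i,l}c_{i,l}w_{i,l}+\Lambda\Big(\sum_{e\in\mathcal P}\gamma_ey_e+\sum_{e\in\mathcal D}\gamma_e(y_e+m_e)+\sum_l\hat G_l(\boldsymbol w^l)\Big). \tag{4.2}$$

The maxima and minima can be linearized, so the program is solvable in polynomial time.

A *chain* from $i$ to $j$ is a sequence of sets in which the first contains $i$, the last contains $j$, and consecutive sets intersect. Let $d(i,j)$ be the least total length $\sum y_e$ of such a chain in $\mathcal P\cup\mathcal D$. We set $d(i,i)=0$, and $d(i,j)=\infty$ if no chain exists.

**Claim 2.** *For every labeling $\boldsymbol x^\star$, the optimum of Equation (4.2) is at most $(1+\epsilon)U(\boldsymbol x^\star)+\Lambda(2\tilde H(\boldsymbol x^\star)+G(\boldsymbol x^\star))$. Every feasible point satisfies*

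$$\sum_l a^\rho_{i,l}\ge1-d(\rho,i).$$

*Proof.* We may assume $U(\boldsymbol x^\star)<\infty$. Set $w_{i,l}=\mathbf 1(x_i^\star=l)$, $a^\rho_{i,l}=\mathbf 1(x^\star_\rho=x^\star_i=l)$ and $y_e=\mathrm{cut}_e(\boldsymbol x^\star)$. Only the label $x_\rho^\star$ can contribute to the sum in Equation (4.1), and it contributes nothing if $\boldsymbol x^\star$ is constant on $e$. The point is therefore feasible. The first bound follows from $y_e\le m_e=\mathrm{div}_e(\boldsymbol x^\star)$.

For the second bound, the function $i\mapsto\sum_la^\rho_{i,l}$ equals 1 at $\rho$ and varies by at most $y_e$ on each $e$. ∎

### 4.2 Algorithm

Write $\delta=\epsilon/2$ and $\ell=1+\log n$. Give $\mathcal L\times[0,1)$ the product of counting measure and Lebesgue measure, denoted $|\cdot|$. Define

$$T_i^\rho=\{(l,\theta):\theta<a^\rho_{i,l}\}.$$

**Algorithm 1** MAP inference via anchored rounding

1. Construct $\tilde H$ and minimize Equation (4.2) with $\Lambda=\lceil 88\ell/\epsilon\rceil$.
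2. Draw independent exponential variables $\xi_\rho$, $\rho\in\mathcal I$, of rate $\lambda=\log(2n)/\delta$. Repeat the whole draw until all are at most $\delta$.
3. Give pixel $i$ the anchor $\rho(i)=\arg\max_\rho\,(\xi_\rho-d(\rho,i))$.
4. Draw independent uniform points of $\mathcal L\times[0,1)$. Let $x_i$ be the label of the first point that falls in $T_i^{\rho(i)}$. All pixels use the same sequence of points.
5. **return** $\boldsymbol x$.

Let $k_e$ be the number of distinct anchors of the pixels in $e$. The tail bound in the next proof is due to Miller et al. (2015).

**Claim 3.** *We always have $d(\rho(i),i)\le\delta$. Moreover, $\mathbb E\log k_e\le 8\ell y_e/\epsilon$.*

*Proof.* Comparing $\rho(i)$ with the candidate $i$ gives $d(\rho(i),i)\le\xi_{\rho(i)}\le\delta$.

First ignore the repetition in Step 2. Fix $i_0\in e$ and give each $\rho$ the score $\xi_\rho-d(\rho,i_0)$. Every anchor used on $e$ has a score within $2y_e$ of the largest score.

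Condition on the value $v$ of the $t$-th largest score and on which $t-1$ scores exceed it. These scores are then independent. By memorylessness, each exceeds $v+2y_e$ with probability at least $e^{-2\lambda y_e}$. Hence

$$\Pr(k_e\ge t)\le(1-e^{-2\lambda y_e})^{t-1}.$$

Summing over $t$ gives $\mathbb Ek_e\le e^{2\lambda y_e}$, so $\mathbb E\log k_e\le2\lambda y_e$ by Jensen's inequality. Step 2 conditions on an event of probability at least $1-ne^{-\lambda\delta}=1/2$, which at most doubles this expectation. Finally, $\lambda\le2\ell/\epsilon$. ∎

**Claim 4.** *Fix any anchors with $d(\rho(i),i)\le\delta$ for all $i$. Then Step 4 satisfies*

- *(a) $\Pr(x_i=l)\le(1+\epsilon)w_{i,l}$,*
- *(b) $\mathbb E\,\mathrm{cut}_e(\boldsymbol x)\le\mathbf 1(k_e\ge2)+2y_e$,*
- *(c) $\mathbb E\,G(\boldsymbol x)\le2\ell\sum_l\hat G_l(\boldsymbol w^l)$,*
- *(d) $\mathbb E\,\mathrm{div}_e(\boldsymbol x)\le10\log k_e+8\ell(y_e+m_e)$.*

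*Proof.* By Claim 2, $|T_i^{\rho(i)}|\ge1-\delta\ge1/2$.

(a) The probability equals $a^{\rho(i)}_{i,l}/|T_i^{\rho(i)}|$, which is at most $w_{i,l}/(1-\delta)\le(1+\epsilon)w_{i,l}$.

(b) For an anchor $\rho$ used on $e$, let $I_\rho=\bigcap_{i\in e}T_i^\rho$ and $O_\rho=\bigcup_{i\in e}T_i^\rho$. By Equation (4.1),

$$|O_\rho\setminus I_\rho|\le y_e,\qquad |O_\rho|\ge1/2. \tag{4.3}$$

Suppose $\rho$ is the only anchor on $e$. If the first point that falls in $O_\rho$ also lies in $I_\rho$, it labels all of $e$ at once. This fails with probability at most $2y_e$.

(c) Let the points arrive as a Poisson process of total rate $L$, so that a set $T$ is hit at rate $|T|$. Consider $k$ sets, each of measure at least $b$, and let $\tau$ be the first time at which all have been hit. Then $\Pr(\tau>t)\le ke^{-bt}$, so $\mathbb E\tau\le(1+\log k)/b$. For any function $\psi\ge0$, Wald's identity gives

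$$\mathbb E\sum_{(l,\theta)\text{ drawn by time }\tau}\psi(l,\theta)\;\le\;\frac{1+\log k}{b}\sum_l\int_0^1\psi(l,\theta)\,d\theta. \tag{4.4}$$

Apply this to the $n$ sets $T_i^{\rho(i)}$, with $\psi(l,\theta)=G_l(\{i:w_{i,l}>\theta\})$. A point $(l,\theta)$ can label only pixels with $w_{i,l}>\theta$. Since $G_l$ is monotone and subadditive, $G(\boldsymbol x)$ is at most the sum on the left.

(d) Let $W=\{(l,\theta):\theta<\max_{i\in e}w_{i,l}\}$, which has measure $1+m_e$. Every label on $e$ comes from a point of $W$. We take $\psi=\mathbf 1_W$.

If $y_e\ge1/4$, use the same $n$ sets as in (c). This gives $\mathbb E|\boldsymbol x(e)|\le2\ell(1+m_e)\le8\ell(y_e+m_e)$.

If $y_e<1/4$, then $|I_\rho|\ge1/4$ for every anchor used on $e$, by Equation (4.3). There are two cases.

- If $k_e=1$, then $\mathrm{div}_e$ is at most the number of points in $O_\rho\setminus I_\rho$ that precede the first point in $I_\rho$. This number has mean $|O_\rho\setminus I_\rho|/|I_\rho|\le4y_e$.
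- If $k_e\ge2$, all of $e$ is labeled once each of the $k_e$ sets $I_\rho$ has been hit. By Equation (4.4),
$$\mathbb E|\boldsymbol x(e)|\le4(1+\log k_e)(1+m_e)\le10\log k_e+4\ell m_e .$$

This proves (d). ∎

**Theorem 1.** *For every energy of the form in Equation (3.1) and every $\epsilon\in(0,1]$, Algorithm 1 runs in polynomial time. For every labeling $\boldsymbol x^\star$, its output satisfies*

$$\mathbb E\,F(\boldsymbol x)\le(1+\epsilon)\,U(\boldsymbol x^\star)+O\!\Big(\frac{\log n}{\epsilon}\Big)\big(H(\boldsymbol x^\star)+G(\boldsymbol x^\star)\big).$$

*The implied constant is absolute.*

*Proof.* Use $\mathbf 1(k_e\ge2)\le\log k_e/\log2$ and combine Claims 3 and 4. This gives

$$\mathbb E\,\mathrm{cut}_e\le14\ell y_e/\epsilon,\qquad \mathbb E\,\mathrm{div}_e\le88\ell(y_e+m_e)/\epsilon.$$

Together with parts (a) and (c) of Claim 4, it follows that $\mathbb E(U+\tilde H+G)$ is at most the optimum of Equation (4.2). Claims 1 and 2 complete the proof. ∎

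### 4.3 Connected superpixels

For Pⁿ Potts potentials, the logarithm arises only from the choice of anchors. Superpixels in an image are connected, and this permits a better choice. Note that overlapping layers can make the factor graph far from planar even when the pixel graph is planar. We delay the proof of the next claim to Appendix A.2.

**Claim 5.** *Let $\Gamma$ be a given planar graph on $\mathcal I$ in which every set $e$ is connected. In polynomial time one can sample anchors such that $d(\rho(i),i)\le\delta$ always holds and $\Pr(k_e\ge2)\le1936\,y_e/\delta$.*

**Theorem 2.** *Let $F=U+H$ with $H=\sum_e\gamma_e\,\mathrm{cut}_e$, where $\gamma_e\ge0$ and every $e$ is connected in a given planar graph on $\mathcal I$. For $\epsilon\in(0,1]$, a randomized polynomial-time algorithm returns $\boldsymbol x$ such that, for every labeling $\boldsymbol x^\star$,*

$$\mathbb E\,F(\boldsymbol x)\le(1+\epsilon)\,U(\boldsymbol x^\star)+O(1/\epsilon)\,H(\boldsymbol x^\star).$$

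*The implied constant is absolute.*

*Proof.* Run Algorithm 1 with $\tilde H=H$, $\Lambda=4000/\epsilon$ and the anchors of Claim 5. By Claim 4(b), $\mathbb E\,\mathrm{cut}_e\le(3872/\epsilon+2)y_e\le\Lambda y_e$. Now apply Claims 4(a) and 2. ∎

## 5 Marginal inference

### 5.1 Formulation

In this section $G=0$. We normalize the unary terms into probability vectors $\pi_i$, write $\pi=\prod_i\pi_i$, and consider

$$P(\boldsymbol x)=\frac1Z\,\pi(\boldsymbol x)\,e^{-H(\boldsymbol x)},\qquad \Phi=-\log Z\ge0 .$$

The variational free energy of a distribution $q$ is

$$J(q)=\mathbb E_qH+D_{KL}(q\|\pi)=\Phi+D_{KL}(q\|P).$$

If $q$ is fully factorized, each count $|A_l\cap R|$ is a sum of independent Bernoulli variables. Hence $J(q)$ can be evaluated in polynomial time.

**Theorem 3.** *For every $H$ as in Equation (3.1) and every $\pi$, Algorithm 2 returns in polynomial time a fully factorized $q$ with*

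$$\Phi\le J(q),\qquad \mathbb E\,J(q)\le O(\log nL)\,\Phi .$$

The guarantee concerns the free energy and the divergence from $P$. It does not assert that individual marginals are accurate.

To bound the cost of changing labels, define for a nonnegative array $\boldsymbol\nu=(\nu_{i,l})$

$$M(\boldsymbol\nu)=\sum_{e\in\mathcal P}\gamma_e\min\Big(1,\sum_{i\in e}\sum_l\nu_{i,l}\Big)+\sum_{e\in\mathcal D}\gamma_e\sum_l\min\Big(1,\sum_{i\in e}\nu_{i,l}\Big).$$

This function is monotone and concave, and $M(t\boldsymbol\nu)\le tM(\boldsymbol\nu)$ for $t\ge1$.

Now let $\boldsymbol x$ be changed to $\boldsymbol x'$. The value of $\mathrm{cut}_e$ can change only if some pixel of $e$ changes. The value of $\mathrm{div}_e$ grows by at most the number of distinct labels given to the changed pixels of $e$. Therefore

$$\tilde H(\boldsymbol x')\le\tilde H(\boldsymbol x)+M(\boldsymbol\chi),\qquad \chi_{i,l}=\mathbf 1(x_i'=l\ne x_i). \tag{5.1}$$

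### 5.2 Algorithm

Call a pair $(i,l)$ *minor* if $\pi_i(l)\le1/2$. A pixel is *confident* if it has a label $t_i$ with $\pi_i(t_i)>1/2$.

For a set $S$ of minor pairs, let $\pi^S$ be the array equal to $\pi_i(l)$ on $S$ and zero elsewhere. Let $\omega_i(S)$ be the total $\pi_i$-mass of the minor pairs of pixel $i$ outside $S$. Define

$$\Psi(S)=M(\pi^S)+\sum_i\omega_i(S).$$

Up to a constant, $\Psi$ is a sum of modular and truncated nonnegative modular functions, so it is submodular.

**Algorithm 2** Marginal inference via one MAP problem

1. Find a minimizer $S$ of $\Psi$, and set $\omega_i=\omega_i(S)$.
2. Call $(i,l)$ *free* if $i$ is confident and $l=t_i$, or if $i$ is not confident and $\omega_i\le1/2$.
3. Define $U$ by $c_{i,l}=0$ on free pairs and $c_{i,l}=-\log\pi_i(l)$ on all other pairs.
4. Run Algorithm 1 on $U+H$ with $\epsilon=1$, obtaining $\boldsymbol z$.
5. If $(i,z_i)$ is free, let $q_i$ be $\pi_i$ conditioned on avoiding the minor pairs outside $S$. Otherwise let $q_i$ be the point mass at $z_i$.
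6. **return** $q=\prod_iq_i$.

**Claim 6.** $J(q)\le U(\boldsymbol z)+\tilde H(\boldsymbol z)+2\Psi(S)$.

*Proof.* If $(i,z_i)$ is free, then $\omega_i\le1/2$ and $D_{KL}(q_i\|\pi_i)=-\log(1-\omega_i)\le2\omega_i$. Otherwise the divergence equals $c_{i,z_i}$.

Let $\boldsymbol x'\sim q$. The event $x'_i=l\ne z_i$ is possible only for $(i,l)\in S$, and its probability is at most $2\pi_i(l)$. By Equation (5.1) and Jensen's inequality, $\mathbb E_qH\le\mathbb E_q\tilde H\le\tilde H(\boldsymbol z)+2M(\pi^S)$. ∎

It remains to show that both optimization problems in Algorithm 2 have cheap solutions. We construct them from a sample $\boldsymbol x\sim P$, and use the following notation.

- $p_i^+$ is the conditional law of $x_i$ given $x_1,\dots,x_{i-1}$, and $p_i^-$ is its conditional law given $x_{i+1},\dots,x_n$.
- $\kappa_i^\pm=D_{KL}(p_i^\pm\|\pi_i)$.
- $\sigma_i=\min\big(1-p_i^+(x_i),\,1-p_i^-(x_i)\big)$.
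- $\nu_{i,x_i}=\sigma_i$, and $\nu_{i,l}=\min(p_i^+(l),p_i^-(l))$ for $l\ne x_i$.

Since $J(P)=\Phi$, the chain rule and Claim 1 give

$$\mathbb E\sum_i\kappa_i^\pm=D_{KL}(P\|\pi)\le\Phi,\qquad \mathbb E\tilde H(\boldsymbol x)\le12\Phi. \tag{5.2}$$

**Claim 7.** $\mathbb E\,M(\boldsymbol\nu)\le6\,\mathbb E\tilde H(\boldsymbol x)$.

*Proof.* Write $e=\{i_1<\dots<i_r\}$, where $r\ge2$. Then

$$\mathrm{cut}_e=\sum_{k\ge2}\mathbf 1(x_{i_1}=\dots=x_{i_{k-1}}\ne x_{i_k}),\qquad \mathrm{div}_e=\sum_{k\ge2}\mathbf 1(x_{i_k}\notin\{x_{i_1},\dots,x_{i_{k-1}}\}).$$

Condition the $k$-th terms on all pixels preceding $i_k$. In the first sum, the conditional expectation is at least $(1-\mathrm{cut}_e)\sigma_{i_k}$. In the second, it is at least $\sum_{l\notin\boldsymbol x(e)}\nu_{i_k,l}$. The same argument in the reverse order covers $i_1$. Thus

$$\mathbb E\Big[(1-\mathrm{cut}_e)\sum_{i\in e}\sigma_i\Big]\le2\,\mathbb E\,\mathrm{cut}_e,\qquad \mathbb E\sum_{i\in e}\sum_{l\notin\boldsymbol x(e)}\nu_{i,l}\le2\,\mathbb E\,\mathrm{div}_e .$$

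For $e\in\mathcal P$, use $\sum_l\nu_{i,l}\le2\sigma_i$. The coefficient of $\gamma_e$ in $M(\boldsymbol\nu)$ is at most $\mathrm{cut}_e+2(1-\mathrm{cut}_e)\sum_{i\in e}\sigma_i$. Its mean is at most $5\,\mathbb E\,\mathrm{cut}_e$.

For $e\in\mathcal D$, the labels absent from $e$ contribute at most $2\,\mathbb E\,\mathrm{div}_e$ in expectation. The labels present contribute at most $|\boldsymbol x(e)|\le2\,\mathrm{div}_e$ if $e$ is cut, and at most $\sum_{i\in e}\sigma_i$ otherwise. The total has mean at most $6\,\mathbb E\,\mathrm{div}_e$. ∎

*Proof of Theorem 3.* For every set $T$ of labels, the Hellinger bound gives $D_{KL}(p\|\pi_i)\ge\big(\sqrt{p(T)}-\sqrt{\pi_i(T)}\big)^2$. In particular,

$$p(T)\le\pi_i(T)/4\quad\Longrightarrow\quad\pi_i(T)\le4D_{KL}(p\|\pi_i). \tag{5.3}$$

*Bounding $\Psi(S)$.* Let $S'$ be the random set of minor pairs with $\nu_{i,l}\ge\pi_i(l)/4$. Then $M(\pi^{S'})\le4M(\boldsymbol\nu)$.

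By Equation (5.3), the excluded minor pairs $(i,l)$ with $l\ne x_i$ have total mass at most $4(\kappa_i^++\kappa_i^-)$. If $(i,x_i)$ is minor and excluded, then $\sigma_i<1/8$. Equation (5.3) with $T=\mathcal L\setminus\{x_i\}$ then gives $\pi_i(x_i)\le1/2\le4(\kappa_i^++\kappa_i^-)$.

Hence $\omega_i(S')\le8(\kappa_i^++\kappa_i^-)$. By Equation (5.2) and Claim 7,

$$\Psi(S)\le\mathbb E\,\Psi(S')=O(\Phi).$$

*Bounding the MAP problem.* Let $z_i^\star=t_i$ if $i$ is confident and both $p_i^+(t_i)$ and $p_i^-(t_i)$ are at least $1/8$. Otherwise let $z_i^\star=x_i$. The array of changes from $\boldsymbol x$ to $\boldsymbol z^\star$ is at most $8\boldsymbol\nu$. By Equation (5.1) and Claim 7,

$$\mathbb E\,H(\boldsymbol z^\star)\le49\,\mathbb E\tilde H(\boldsymbol x)=O(\Phi).$$

The unary cost of $z_i^\star$ is either zero or $-\log\pi_i(x_i)$. Given the preceding pixels, the mean of $-\log\pi_i(x_i)$ is $\kappa_i^+$ plus the entropy of $p_i^+$, so it is at most $\kappa_i^++\log L$. The analogous bound holds given the following pixels. A nonzero cost can occur in only two cases.

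- The pixel is confident and $p_i^\pm(t_i)<1/8$ for one of the two signs. This event is determined by the pixels on which $p_i^\pm$ conditions. By Equation (5.3) it forces $\kappa_i^\pm\ge1/8$. It therefore contributes at most $(1+8\log L)\,\mathbb E\kappa_i^\pm$.
- The pixel has $\omega_i>1/2$. These pixels do not depend on $\boldsymbol x$, and there are at most $2\Psi(S)$ of them. Each contributes at most $\mathbb E\kappa_i^++\log L$.

Summing over the pixels gives $\mathbb E\,U(\boldsymbol z^\star)=O(\log L)\,\Phi$.

Apply Theorem 1 with the comparison labeling $\boldsymbol z^\star$, and average over $\boldsymbol x$. Because the unary terms lose only a factor 2, the two logarithms add:

$$\mathbb E\,[U(\boldsymbol z)+H(\boldsymbol z)]=O(\log L+\log n)\,\Phi .$$

Claims 1 and 6 complete the proof. ∎

## 6 Limits of approximation

The reductions below are elementary. Part (b) is a version of the inapproximability of submodular cost allocation shown by Ene & Vondrák (2014).

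**Claim 8.**

- *(a) For some constant $c>0$, it is NP-hard to approximate either $\min(U+H)$ or $\Phi$ within a factor $c\log nL$, even with one region.*
- *(b) If the nonnegative concave functions on a region may depend on the label, it is NP-hard to decide whether the minimum energy is zero.*
- *(c) The problem in Theorem 2 is APX-hard, even with three labels.*

*Proof.* All unary costs below are $0$ or $\infty$.

(a) Set cover with $n$ elements and $L$ sets is NP-hard to approximate within $c'\log nL$, for some $c'>0$ (Dinur & Steurer, 2014). Use elements as pixels and sets as labels, and allow at each pixel the sets that contain it. Add one pixel whose only allowed label is new. With $H=\gamma\,\mathrm{div}_{\mathcal I}$, the minimum energy is $\gamma k$, where $k\ge1$ is the minimum cover size.

If each $\pi_i$ is uniform on the allowed labels, then $\gamma k\le\Phi\le\gamma k+n\log L$. Taking $\gamma\ge n\log L$ transfers the hardness to $\Phi$.

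(b) Encode an exact cover instance in the same way, without the extra pixel. For each set $R$, charge $\min(a,|R|-a)$ when its own label is used on $a$ pixels of $R$. The labelings of zero energy are precisely the exact covers.

(c) Let $(V,E)$ be a cubic graph. Create a pixel $o$ that allows only label 1. For each edge $uv$, create pixels $p_{u,v}$, $b_{uv}$ and $p_{v,u}$, with allowed labels $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$ respectively. Join $o,p_{u,v},b_{uv},p_{v,u}$ in a cycle. The resulting graph is planar.

Put unit Potts terms on the two edges at each $b_{uv}$. After minimizing over $b_{uv}$, they cost 2 if both neighbors have label 1, and cost 1 otherwise. For each $u\in V$, put a unit Pⁿ Potts term on the connected set $\{o\}\cup\{p_{u,v}:uv\in E\}$.

The minimum energy is $|E|$ plus the minimum size of a vertex cover, and that size is at least $|E|/3$. Vertex cover is APX-hard on cubic graphs (Alimonti & Kann, 2000). ∎

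## 7 Conclusion

For normalized label-symmetric concave cardinality models, the best polynomial-time approximation factor is logarithmic, both for the MAP energy and for $-\log Z$, unless NP-hard problems have efficient randomized algorithms. The main step is to supplement the Lovász relaxation with the class of each anchor pixel. For Pⁿ Potts potentials on connected superpixels in the plane, the same relaxation gives a constant factor for MAP inference.

**Future work.** Our relaxation has $n^2L$ anchor variables, and we have not optimized the constants or evaluated it experimentally. A scalable solver would have to generate anchors on demand. Our logarithmic lower bound uses the diversity potential, so the best factor for Pⁿ Potts or power-law potentials alone remains open.

## A Appendix

### A.1 Proof of Claim 1

Fix a region $R$ of size $r\ge2$ and write $g=g_R$. Let the class sizes on $R$ be $n_1\ge n_2\ge\cdots$, and let $s=r-n_1$.

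Up to a linear term, $g(a)=\sum_{k=1}^{r-1}\mu_k\min(a,k)$, where $\mu_k=2g(k)-g(k-1)-g(k+1)\ge0$. Linear terms cancel in Equation (3.1). The potential of $R$ therefore equals $\sum_k\mu_k\tau_k$, where

$$\tau_k=\sum_l\min(n_l,k)-k .$$

Fix $k$ and let $j=\min(k,r-k)$. We approximate $\tau_k$ by an elementary potential on a random subset of $R$.

**The random subset.** Embed $R$ in a finite field of size $Q\in[r,2r)$, and fix a subset $T$ of the field of size $\lfloor Q/j\rfloor$. For independent uniform field elements $u,v$, let $B=\{i\in R:ui+v\in T\}$. The events $i\in B$ are pairwise independent, with a common probability $p\in[1/(2j),1/j]$.

For $A\subseteq R$ of size $a$, the second moment method and the union bound give

$$\frac13\min\Big(1,\frac aj\Big)\le\frac{ap}{1+ap}\le\Pr(B\cap A\ne\emptyset)\le\min\Big(1,\frac aj\Big). \tag{A.1}$$

Let $e=B\cup\{i_0\}$, where $i_0$ is an independent uniform pixel of $R$.

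**The case $k\ge r/2$.** Every class except the largest has size at most $k$, so $\tau_k=\min(s,j)$.

At least $s$ pixels have a label different from that of $i_0$. Conversely, $e$ can be cut only if $i_0$ or a member of $B$ lies outside the largest class. By Equation (A.1),

$$\frac{\tau_k}{3j}\le\mathbb E\,\mathrm{cut}_e\le\frac sr+\frac{\tau_k}j\le\frac{2\tau_k}j .$$

**The case $k<r/2$.** Here $j=k$. Let $\bar\tau=\sum_{l\ge2}\min(n_l,k)$. If $n_1\ge k$, then $\bar\tau=\tau_k$. Otherwise $\tau_k=r-k$ and $\bar\tau=r-n_1$. In both cases $\tau_k\le\bar\tau\le2\tau_k$.

The value $\mathrm{div}_e$ counts the classes, other than that of $i_0$, which meet $B$. It is also at most the number of classes, other than the largest, which meet $e$. By Equation (A.1) and $n_l/r\le\min(1,n_l/j)$,

$$\frac{\bar\tau}{3j}\le\mathbb E\,\mathrm{div}_e\le\frac sr+\frac{\bar\tau}j\le\frac{2\bar\tau}j .$$

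In either case, $3j$ times the expectation lies between $\tau_k$ and $12\tau_k$. List all $rQ^2$ outcomes $e$, each with weight $3j\mu_k/(rQ^2)$. Place them in $\mathcal P$ in the first case and in $\mathcal D$ in the second, and discard singletons. Summing over $k$ and $R$ proves the claim. ∎

### A.2 Proof of Claim 5

We adapt the repeated breadth-first decomposition of Klein et al. (1993). Lee (2017) studies such decompositions for region intersection graphs. Davies (2025) and Chang et al. (2025) show that distances in string graphs are approximated by planar distances, which yields covers of the kind in the next lemma. We give a direct algorithmic proof.

**Lemma 1.** *Let $\mathcal B$ be a family of connected vertex sets, called blocks, in a planar graph $\Gamma$. Let $D(i,j)$ be the least number of blocks in a chain from $i$ to $j$, with $D(i,i)=0$. In polynomial time one can find eight partitions of the vertices such that every part has $D$-diameter at most 121, and every block lies inside a part of at least one partition.*

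*Proof.* For a vertex set $P$, its *fragments* are the connected components in $\Gamma$ of the sets $B\cap P$, for $B\in\mathcal B$. Let $D_P$ be the chain distance defined by these fragments, so that $D\le D_P$. The *pieces* of $P$ are its classes under finite $D_P$-distance. On each piece $P'$ of $P$, we have $D_{P'}=D_P$.

**Construction.** Start with the pieces of the whole vertex set and perform three rounds. In each round, do the following for every current piece $P$.

1. Take the first vertex of $P$ as its root, and divide $P$ into levels by $D_P$-distance from the root.
2. Group the levels into consecutive pairs, called bands.
3. Replace $P$ by the pieces of its bands.

There are two ways to pair the levels. One global choice per round gives eight final partitions.

A block contained in a piece occupies at most two consecutive levels. One of the two pairings therefore keeps it inside a band, and hence inside a new piece. Some sequence of three choices keeps it whole.

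**Descending paths.** Fix nested pieces $P_1\supseteq P_2\supseteq P_3\supseteq P_4$ from one run, with $P_4$ final. For $t\le3$, let $f_t$ be the level function on $P_t$, and let $\{h_t,h_t+1\}$ be the levels of the band containing $P_{t+1}$.

A vertex of level $k>0$ shares a fragment with a vertex of level $k-1$, and that fragment contains only these two levels. Walk inside the fragment until level $k-1$ is first reached, and repeat. This gives a *descending path* in $\Gamma$ to the root. Its levels never increase. For each $k>0$, its vertices of level $k$, together with its first vertex of level $k-1$, lie in one block.

**No three distant vertices.** Suppose $u_1,u_2,u_3\in P_4$ have pairwise $D$-distances greater than 30. Then $2(h_t+1)>30$ for each $t$.

For each $j$, let $Q_{3,j}$ be a descending path in $P_3$ from $u_j$. For $t=2,1$, let $Q_{t,j}$ be a descending path in $P_t$ that starts at the first vertex of $Q_{t+1,j}$ with $f_{t+1}=h_{t+1}-3$. The *head* of $Q_{t,j}$ consists of its vertices with $f_t\ge h_t-5$, and the remaining vertices form its *tail*.

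Let $X_j$ be the union of the three heads with index $j$, and let $Y_t$ be the union of the three tails with index $t$. All six sets are connected, and each $X_j$ is adjacent to each $Y_t$.

Each $X_j$ lies within $D$-distance $4+4+7=15$ of $u_j$, so the sets $X_j$ are disjoint. The sets $Y_t\subseteq P_t\setminus P_{t+1}$ are also disjoint. It remains to check that the head of $Q_{s,j}$ avoids $Y_t$.

- If $s>t$, the head lies in $P_{t+1}$.
- If $s=t$, the head and $Y_t$ occupy different levels.
- If $s<t$, then $Y_t\subseteq P_{s+1}$. Only the initial segment of $Q_{s,j}$ in the levels $\{h_s,h_s+1\}$ can meet $P_{s+1}$. This segment is covered by a chain of at most two fragments of the band. It therefore lies in $P_{s+1}$, within $D_{P_{s+1}}$-distance 2 of its starting vertex. Its $f_{s+1}$-values lie in $[h_{s+1}-5,\,h_{s+1}-1]$, so it avoids both $Y_{s+1}$ and $P_{s+2}$.

The six sets thus form a $K_{3,3}$ minor, which contradicts planarity.

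Consequently, at most two $D$-balls of radius 30 cover $P_4$. Since $P_4$ is connected by steps of $D$-length one, its diameter is at most $60+1+60=121$. ∎

*Proof of Claim 5.* Put $\eta=\delta/242$, and take the balls $B_i=\{j:d(i,j)\le\eta\}$ as blocks. Every set on a chain of length at most $\eta$ from $i$ is contained in $B_i$, so $B_i$ is connected in $\Gamma$.

Let $\Pi_1,\dots,\Pi_8$ be the partitions from Lemma 1, and let $\Pi_s(i)$ denote the part containing $i$. Each part has $d$-diameter at most $242\eta=\delta$. Fix a representative pixel in each part, and define

$$\psi_s(i)=\min\big(\eta,\ d(i,\mathcal I\setminus\Pi_s(i))\big).$$

Each $\psi_s$ is 1-Lipschitz with respect to $d$. Within a part it is a truncated distance function, and for $i,j$ in different parts both values lie in $[0,d(i,j)]$. Every pixel $i$ has $\psi_s(i)=\eta$ for some $s$, because some partition keeps $B_i$ whole.

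Draw $u$ uniformly from $(0,\eta)$. Pixel $i$ chooses the smallest $s$ with $\psi_s(i)>u$ and takes the representative of $\Pi_s(i)$ as its anchor.

Fix $e$ and let $b_s=\max_{i\in e}\psi_s(i)$. If $u>b_s$, no pixel of $e$ qualifies for $s$. If $u<b_s-y_e$, every pixel of $e$ qualifies for $s$, and all lie in one part of $\Pi_s$ because $b_s>y_e$. Hence $k_e=1$ unless $u\in[b_s-y_e,b_s]$ for some $s$. This has probability at most $8y_e/\eta=1936\,y_e/\delta$. ∎
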